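# THE LIMITS OF STRUCTURED SAMPLING FOR STOCHASTIC DEPTH IN WIDE RELU RESNETS AT INITIALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Structured mask samplers lower the variance of stochastic-depth gradients, but it has not been known how much any sampler can gain. We answer this for fully connected ReLU residual networks at Gaussian initialization, on one example, with depth $L$, branch scale $\sqrt{\beta/L}$ and nondegenerate survival probabilities. In the infinite-width limit, for fixed $\beta$ and any power of two $2\le M\le e^{cL}$, the best variance reduction with $M$ masks is a factor of order
$$\sqrt{1+\log M/\log(L/\log M)}.$$
An unbiased sampler that ignores the network attains this order. No linear combination of $M$ masked gradients exceeds it, even one chosen with full knowledge of the network. Polynomially many masks therefore gain only a constant factor. For a linear loss and masks chosen layer by layer, we prove a corresponding lower bound at finite width. For survival probability $1/2$, infinite width, $L\to\infty$ and $\beta\to0$, we find the optimal variance up to a factor $1+o(1)$. It follows a staircase with steps at the powers of $L$, and coordinate balancing is asymptotically optimal for every even $M=o(L)$.

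## 1 INTRODUCTION

Stochastic depth trains a residual network (ResNet) while skipping a random set of blocks (Huang et al., 2016). The optimizer needs the mean $\mu=\mathbb E\,g(Z)$ of the gradient $g(Z)$ over a Bernoulli mask $Z$. An average over $M$ independent masks has variance
$$\mathrm{Var}(\widehat g_{\rm iid})=R_0/M,\qquad R_0=\mathbb E\|g(Z)-\mu\|^2 .$$

The paper *Structured Sampling for Stochastic Depth* (Anonymous, 2026) expands $g$ in the Fourier basis of the Boolean cube and gives two samplers that cancel chosen modes. Its coordinate-balanced design removes the first order and reduces the measured variance by factors of about $1.4$ to $5.4$. Its stratified design removes a prescribed set of modes, and the choice of that set is left open. Both analyses take the spectrum of $g$ as given, so they do not show whether better designs or targets could gain much more.

This leads to the following question:

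> *For the gradient of a ResNet, how much variance can the best choice of $M$ masks remove?*

We answer it for ReLU ResNets at initialization. Two facts determine the answer.

- *The spectrum has a heavy tail.* Changing the mask flips ReLU gates, and the Fourier energy above order $t$ decays only like $t^{-1/2}$.
- *The tail is spread out.* Hidden states of different masks vary in about $L$ directions, so $M$ masks cannot cancel orders much beyond $\log M/\log L$.

The contributions are these.

- **The optimal order (Theorem 4.1).** At infinite width and fixed $\beta$, we prove matching bounds for powers of two $M\le e^{cL}$. The lower bound allows bias, signed weights and arbitrary dependence on the network, so no rule for selecting targets escapes it.
- **A finite-width bound (Theorem 4.2).** For a linear loss and layerwise adaptive masks, the obstruction holds on average over the initialization. Here $D=\min(\text{width},L)$ replaces $L$, and we need $D$ large and $M\le\exp(D^{1/3})$.
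- **The optimal constant (Theorem 4.3).** For survival probability $1/2$, infinite width, $L\to\infty$ and $\beta\to0$, we determine the optimal variance for powers of two with $L^{j-1}\ll M\ll L^j$. In the same regime, coordinate balancing is asymptotically optimal for all even $M=o(L)$.

All proofs are in Appendix A.

## 2 Related Work

**Stochastic Depth.** Hayou & Ayed (2021) analyze its regularizing effect. Maass & Chizat (2026) show, for smooth blocks, that large ResNets train as if only the gradient were masked. Gradient masking is a first-order effect, which coordinate balancing removes. Our results concern the noise that remains. The closest work is Anonymous (2026), whose balanced design is a Latin hypercube sample (McKay et al., 1979). We know of no earlier lower bound over mask samplers for a ResNet gradient.

**Boolean Fourier analysis.** A tail of order $t^{-1/2}$ is familiar from threshold functions, and we bound tails by the usual noise-sensitivity argument (O'Donnell, 2014). BCH codes give small sample spaces with limited independence (Alon et al., 1986) and cubature rules (Kuperberg, 2006). Our optimal sampler combines them with the pseudorandom generating sets of Alon (1994) and Alon & Kahale (1998). Conditioning a random rule to avoid low frequencies is also a known device (Kritzer et al., 2019).

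**Lower Bounds for Quadrature.** Beck (1984) bounds cap discrepancy on spheres of fixed dimension, and Brauchart et al. (2026) study its dependence on the dimension. We use the trace–rank inequality behind Welch's (1974) bound, which Vybíral (2020) and Hinrichs et al. (2021) applied to quadrature with signed weights. We apply it after a Möbius map of the ball, which gives the sharp dependence on the budget, the depth and the branch scale. A staircase is known for kernel regression (Ghorbani et al., 2021). There each factor of the dimension buys one order, whereas here it buys two.

## 3 Formulation

### 3.1 Stochastic Depth and Residual Network Setup

Let $\sigma(y)=\sqrt2\max(y,0)$ and $a^2=\beta/L$. Fix an input $h_0\in\mathbb R^n$ with $\|h_0\|^2=n$. For a mask $z\in\{0,1\}^L$, set
$$h_\ell=h_{\ell-1}+a z_\ell\, n^{-1/2}V_\ell\,\sigma(n^{-1/2}W_\ell h_{\ell-1}),\qquad F(z)=u^\top h_L/n .$$
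The entries of $u$ and of the $n\times n$ matrices $W_\ell,V_\ell$ are independent standard Gaussians. Put $\theta=(W_\ell,V_\ell)_\ell$ and $g(z)=\sqrt n\,\nabla_\theta F(z)$.

Up to scale, $g$ is the gradient of a linear loss. Since $F(z)\to0$ as $n\to\infty$, the infinite-width results also hold for every $C^1$ loss with nonzero derivative at $0$.

The mask has law $\mu_p=\bigotimes_\ell\mathrm{Bernoulli}(p_\ell)$.

**Assumption 3.1.** *For constants $\beta_0,p_0>0$, we have $0<\beta\le\beta_0$, $p_0\le p_\ell<1$, and $\sum_{\ell\le L/2}(1-p_\ell)\ge p_0L$.*

This covers constant and linearly decaying survival probabilities. Unless stated otherwise, $c,C>0$ depend only on $\beta_0,p_0$ and may change between occurrences.

### 3.2 The Infinite-Width Limit

Define the arc-cosine kernels (Cho & Saul, 2009)
$$\kappa_0(\rho)=1-\frac{\arccos\rho}{\pi},\qquad \kappa_1(\rho)=\rho\kappa_0(\rho)+\frac{\sqrt{1-\rho^2}}{\pi},\qquad \kappa(\rho)=\kappa_1(\rho)+\rho\kappa_0(\rho).$$
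A prime on a function of the mask means evaluation at a second mask $z'$. The limiting norms $N_\ell$, inner products $q_\ell=N_\ell N'_\ell\rho_\ell$ and cosines $\rho_\ell$ of $h_\ell/\sqrt n$ satisfy
$$N_\ell^2=\prod_{m\le\ell}(1+a^2z_m),\qquad q_\ell=1+a^2\sum_{m\le\ell}z_mz'_mN_{m-1}N'_{m-1}\kappa_1(\rho_{m-1}).\tag{1}$$

Yang (2020) proves that gradient Gram matrices of such networks converge as $n\to\infty$. When the readout is independent and centered, the limit is computed by treating the backward matrices as independent of the forward ones. Applied to all $2^L$ masks together, this gives $\langle g(z),g(z')\rangle\to K(z,z')$ in probability, where
$$K=a^2\sum_{\ell=1}^L z_\ell z'_\ell\,\Pi_\ell N_{\ell-1}N'_{\ell-1}\kappa(\rho_{\ell-1}),\qquad \Pi_\ell=\prod_{m>\ell}\big(1+a^2z_mz'_m\kappa_0(\rho_{m-1})\big).\tag{2}$$

*At infinite width*, $g$ denotes a Hilbert-space-valued map with Gram matrix $K$. We have $g(0)=0$ at every width, and $K$ is positive definite on the other masks (Lemma A.1). Hence, for fixed $L$, all errors and energies below converge as $n\to\infty$ with vanishing relative error, uniformly over estimators.

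### 3.3 Samplers and Optimal Errors

Write $g=\mu+\sum_{S\ne\varnothing}b_S\chi_S$ in the orthonormal Fourier basis of $\mu_p$. As in Anonymous (2026), let $E_k=\sum_{|S|=k}\|b_S\|^2$ and $R_k=\sum_{i>k}E_i$.

**Definition 3.2.** *A sampler is a random tuple $(Z^1,\dots,Z^M)$ whose marginal laws average to $\mu_p$. Its law may depend on the network. Set*
$$V^*(M)=\inf_{\text{samplers}}\mathbb E\Big\|\frac1M\sum_ig(Z^i)-\mu\Big\|^2,\qquad e^*(M)=\min_{z^i\in\{0,1\}^L,\ w_i\in\mathbb R}\Big\|\sum_{i=1}^Mw_ig(z^i)-\mu\Big\|^2 .$$

Thus $e^*(M)\le V^*(M)\le R_0/M$. The quantity $e^*(M)$ is the error of an oracle that knows $\mu$ and every masked gradient.

## 4 Optimal Variance Reduction

### 4.1 The Optimal Order

Put
$$t=t(M,L)=1+\frac{\log M}{\log(L/\log M)} .$$

**Theorem 4.1** (Optimal order). *Under Assumption 3.1, at infinite width and for $2\le M\le e^{cL}$,*
$$e^*(M)\ge c\,\frac{R_0}{M}\sqrt{\frac\beta t}.$$
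*If $M$ is also a power of two, there is a sampler, independent of the network, with*
$$\mathrm{Var}(\widehat g)\le C\,\frac{R_0}{M}\Big(\sqrt{\frac\beta t}+\frac1M\Big).$$
*The term $1/M$ can be omitted when every $Mp_\ell$ is an integer.*

For fixed $\beta$ the term $1/M$ is dominated, so the two bounds match. If every $Mp_\ell$ is an integer, they match uniformly in $\beta\le\beta_0$. In these cases spectral knowledge, adaptivity, weights and bias are together worth only a constant factor.

**Finite width.** Call $\widehat g=\sum_iw_ig(Z^i)$ *layerwise* if the $w_i$ depend only on an independent random seed, and the $\ell$-th bits of all masks depend only on the seed and on $(W_m,V_m)_{m<\ell}$. This includes both designs of Anonymous (2026). It also includes rules that inspect the $M$ hidden states before deciding which copies skip the next block.

**Theorem 4.2** (Finite width). *Let Assumption 3.1 hold and let the loss be linear. Suppose $D=\min(n,L)\ge C$ and $M\le\exp(D^{1/3})$. Every layerwise estimator satisfies*
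$$\mathbb E\|\widehat g-\mu\|^2\ge c\,\frac{\mathbb E R_0}{M}\sqrt{\frac{\beta}{1+\log M/\log D}},$$
*where the expectations include the initialization.*

### 4.2 The Optimal Constant

In this subsection $p_\ell=1/2$, the width is infinite, and $L\to\infty$ and $\beta\to0$ at arbitrary relative rates. This covers every scaling $a=L^{-\gamma}$ with $\gamma>1/2$, including $a=1/L$. Put
$$A=\frac{\beta^{3/2}}{6\sqrt2\,\pi},\qquad \nu_m=4^{-m}\binom{2m}{m}.$$

**Theorem 4.3** (Staircase law). *In this regime, fix an integer $j\ge1$. Let $M$ be a power of two with $M/L^{j-1}\to\infty$ and $M/L^j\to0$. Then*
$$V^*(M)=(1+o(1))\frac{R_{2j-1}}{M},\qquad R_{2j-1}=(1+o(1))(\nu_{2j-1}+\nu_{2j-2})A .$$
*The optimum is attained asymptotically by a sampler independent of the network. The lower bound on $V^*(M)$ holds for every integer $M=o(L^j)$.*

**When is first-order elimination optimal?** The coordinate-balanced design activates each block in a uniformly random half of the masks, independently across blocks.

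**Corollary 4.4.** *In the same regime, for every even $M=o(L)$, including fixed $M$, the coordinate-balanced design has variance $(1+o(1))V^*(M)$.*

By Theorem 4.1 of Anonymous (2026), that design has variance $(1+O(1/M))R_1/M$. Table 1 shows how much can be gained over it at equal budget.

Table 1: The first three plateaus of Theorem 4.3.

| Budget | Orders removed | Limit of $MV^*(M)/A$ | Gain over balancing |
|---|---|---|---|
| $1\ll M\ll L$ | $1$ | $3/2$ | $1$ |
| $L\ll M\ll L^2$ | $1$ to $3$ | $11/16$ | $24/11\approx2.18$ |
| $L^2\ll M\ll L^3$ | $1$ to $5$ | $133/256$ | $384/133\approx2.89$ |

## 5 Training Implications

### 5.1 Single-Step Error

Suppose a sampler has variance $qR_0/M$. Compared with an exact gradient step, a step of size $\alpha$ adds $\alpha^2qR_0/M$ to the expected squared distance from any reference point. The same factor $q$ multiplies the noise term in the loss bound of Anonymous (2026, Theorem 5.4).

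In the setting of Theorem 4.1, $q\ge c\sqrt{\beta/t}$. Rearranging, a value $q\le c\sqrt\beta$ requires
$$M\ge (L/\log M)^{c\beta/q^2}.$$

### 5.2 Beyond Initialization

Let the gradient be $e(z)\tilde g(z)$, where the Gram matrix of $\tilde g$ dominates $c'K$ and the loss derivative satisfies $1\le e(z)\le C'$ after rescaling. The proof in Appendix A.2 still gives $e^*(M)\ge c\beta\sqrt{\beta/t}/M$, with constants also depending on $c',C'$. Indeed, the factor $e$ leaves the span of the sampled gradients unchanged and only multiplies the weight $\omega$ used there. We do not prove that training preserves these two conditions.

## 6 Conclusion

For wide ReLU ResNets at initialization, we determined the order of the best variance reduction available from mask sampling. For fair masks and small branches we also found the constant, and coordinate balancing attains it whenever $M=o(L)$. The constant at fixed $\beta$ remains open, as does the transition at $M\asymp L^j$. The results do not cover minibatches, convolutions, normalization layers, feature learning, or estimators outside the span of the sampled gradients.

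## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It reports no experiments.

## A Proofs

For kernels, $\succeq$ denotes the positive semidefinite order. By Schur's product theorem, this order on positive semidefinite kernels is preserved by products and by power series with nonnegative coefficients. Every error in Definition 3.2 is a quadratic form in the kernel, so it is monotone in this order.

### A.1 Properties of the Kernel

Let $d_\ell$ be the Hamming distance between the first $\ell$ bits of $z$ and $z'$.

**Lemma A.1.**

(a) *The Taylor coefficients of $\kappa_0,\kappa_1,\kappa$ are nonnegative, and that of $\rho^{2k}$ in $\kappa$ is at least $c(k+1)^{-3/2}$. Moreover,*
$$K\succeq a^2\sum_\ell z_\ell z'_\ell N_{\ell-1}N'_{\ell-1}\kappa(\rho_{\ell-1}).\tag{3}$$

(b) *We have $\rho_\ell\ge0$ and $e^{-\beta}\big(1-(1+a^2)^{-1/2}\big)d_\ell\le1-\rho_\ell\le a^2d_\ell/2$. Changing one pair $(z_m,z'_m)$ changes $\rho_\ell$ by at most $2a^2$.*

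(c) *We have $g=\bigoplus_\ell z_\ell G_\ell$, where $G_\ell$ does not depend on $z_\ell$ and*
$$2a^2\le\|G_\ell\|^2\le Ca^2,\qquad\|G_\ell-G'_\ell\|^2\le Ca^2\sqrt{a^2d_L}.$$
*Also $c\beta\le R_0\le C\beta$.*

(d) *$K$ is positive definite on the nonzero masks.*

*Proof.* (a) We have $\kappa_0=\frac12+\frac1\pi\sum_k\frac{\nu_k}{2k+1}\rho^{2k+1}$ with $\nu_k\asymp(k+1)^{-1/2}$. The function $\kappa_1$ is the primitive of $\kappa_0$ with $\kappa_1(0)=1/\pi$. This gives the claims on coefficients, and (3) follows from $\Pi_\ell\succeq1$.

(b) One block maps $\rho$ to
$$\rho,\qquad \frac{\rho}{\sqrt{1+a^2}},\qquad\text{or}\qquad\frac{\rho+a^2\kappa_1(\rho)}{1+a^2},$$
according as zero, one or both masks keep it. These maps preserve $[0,1]$, are $1$-Lipschitz, and lie within $a^2$ of the identity. This proves the last claim. Since $\rho\le\kappa_1(\rho)\le1$, each step multiplies $1-\rho$ by a factor in $[(1+a^2)^{-1},1]$, and a disagreement then adds $1-(1+a^2)^{-1/2}$. The two-sided bound follows.

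(c) Let $G_\ell$ be the $\ell$-th block of $g$ with the $\ell$-th bit set to $1$. The norm bounds follow from (2). Put $\delta=a^2d_L\le\beta$. By (b), replacing $z'$ by $z$ changes each of $\log N'_{\ell-1}$, $\kappa(\rho_{\ell-1})$ and $\log\Pi_\ell$ by at most $C\sqrt\delta$. Hence $|\langle G_\ell,G'_\ell\rangle-\|G_\ell\|^2|\le Ca^2\sqrt\delta$, and likewise with the masks exchanged. Finally, $2a^2\sum_\ell p_\ell(1-p_\ell)\le R_0\le\mathbb E\|g\|^2$.

(d) For distinct prefixes $0\le\rho_{\ell-1}<1$, so high entrywise powers of the matrix $\rho_{\ell-1}$ tend to the identity. Thus $\kappa(\rho_{\ell-1})$ is positive definite on prefixes. Suppose $\sum_{z\ne0}w_zg(z)=0$. By (3), the $w_z$ sum to zero over the masks extending any prefix that ends in $1$. If $w\ne0$, take a mask in its support whose last $1$ is as late as possible. The corresponding sum has a single nonzero term, a contradiction. □

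### A.2 Proof of Theorem 4.1: Lower Bound

We first prove a geometric inequality. Here $\|\cdot\|_k$ denotes the $L^k$ norm of a random variable.

**Lemma A.2.** *Let $(v,\omega)$ be a finitely supported random pair. Assume $v$ is a unit vector in a real Hilbert space, $\omega\ge0$, $\Pr(\omega\ge1)\ge\frac12$ and $\mathbb E\omega^2\le\Lambda^2$. Let $v'$ be an independent copy of $v$, and let $s=\mathbb E(1-\langle v,v'\rangle)>0$. Suppose that, for an integer $t\ge1$,*
$$\|1-\langle v,v'\rangle-s\|_{4t}\le\gamma s,\qquad(10\gamma)^t\le\frac1{256\Lambda\sqrt M}.$$
*Then, for all unit vectors $v_1,\dots,v_M$ and real $w_1,\dots,w_M$,*
$$\sum_{k\ge0}(k+1)^{-3/2}\Big\|\sum_iw_iv_i^{\otimes k}-\mathbb E\,\omega v^{\otimes k}\Big\|^2\ge c\sqrt s\;t^{-3/2}\min(1,t/M),$$
*where $c$ is absolute.*

*Proof.* **Change of coordinates.** Note that $s=1-\|\mathbb Ev\|^2\le1$. Put $\tau=s/(16t)$, $\lambda=1-\tau$ and $m=\sqrt\lambda\,\mathbb Ev$. For unit vectors define
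$$d(v,v')=1-\lambda\langle v,v'\rangle,\qquad\bar d=1-\|m\|^2\in[s,2s],\qquad\zeta(v)=\frac{\bar d}{1-\sqrt\lambda\langle v,m\rangle}.$$
The last denominator is at least $1-\|m\|\ge\bar d/2$, so $0<\zeta\le2$.

The Möbius map $\psi$ of the unit ball with $\psi(0)=m$ preserves real vectors and satisfies (Rudin, 1980, Theorem 2.2.2)
$$1-\langle\psi(y),\psi(y')\rangle=\frac{(1-\|m\|^2)(1-\langle y,y'\rangle)}{(1-\langle y,m\rangle)(1-\langle y',m\rangle)}.$$
Set $b=\psi(\sqrt\lambda v)$ and $\epsilon=\tau/\bar d\le1/(16t)$. Then
$$1-\langle b,b'\rangle=\zeta\zeta'\frac{d(v,v')}{\bar d},\qquad1-\langle b,m\rangle=\zeta,\qquad\|b\|^2=1-\epsilon(1-\langle b,m\rangle)^2.\tag{4}$$
Let $\Delta$ be the signed measure with $\int f\,d\Delta=\sum_iw_if(v_i)-\mathbb E\,\omega f(v)$. Summing geometric series and using (4),
$$\mathcal S:=\sum_k\Big\|\int\zeta b^{\otimes k}d\Delta\Big\|^2=\bar d\sum_k\lambda^k\Big\|\int v^{\otimes k}d\Delta\Big\|^2 .$$
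Since $(k+1)^{-3/2}\ge c\tau^{3/2}\lambda^k$, it suffices to prove $\mathcal S\ge128^{-2}\min(1,t/M)$. So assume $\sqrt{\mathcal S}\le1/128$, and fix an integer $j$ with $t\le j<2t$.

**The sampled tensor is large.** By (4), $\|b\|^{2j}$ is a polynomial in $\langle b,m\rangle$ whose coefficients have absolute sum at most $(1+4\epsilon)^j\le2$. Also $|\int\zeta\langle b,m\rangle^kd\Delta|\le\sqrt{\mathcal S}$ for every $k$. Hence
$$\Big|\int\zeta\|b\|^{2j}d\Delta\Big|\le\frac1{64}.$$
On the other hand, $\|b\|^{2j}\ge1-4\epsilon j\ge\frac12$. Since $\mathbb E(1/\zeta)=1$, the event $\{\omega\ge1,\ \zeta\ge\frac14\}$ has probability at least $\frac14$. Thus $\mathbb E\,\omega\zeta\|b\|^{2j}\ge1/32$.

View $\sum_iw_i\zeta_ib_i^{\otimes j}\otimes b_i^{\otimes j}$ as a symmetric matrix. Its rank is at most $M$, and we have shown that its trace is at least $1/64$. Its Frobenius norm is therefore at least $1/(64\sqrt M)$.

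**The mean tensor is small.** Let $X=d(v,v')/\bar d-1$, so that $\|X\|_{4t}\le\gamma$. We have $1-\zeta=\zeta\,\mathbb E[X\mid v]$ and
$$\langle b,b'\rangle=(1-\zeta)+\zeta(1-\zeta')-\zeta\zeta'X .$$
Hence $\|\langle b,b'\rangle\|_{4t}\le10\gamma$. By Cauchy–Schwarz and $|\langle b,b'\rangle|\le1$,
$$\|\mathbb E\,\omega\zeta b^{\otimes2j}\|^2=\mathbb E\,\omega\omega'\zeta\zeta'\langle b,b'\rangle^{2j}\le4\Lambda^2(10\gamma)^{2t}\le\frac1{128^2M}.$$

The term $k=2j$ of $\mathcal S$ is thus at least $1/(128^2M)$. There are $t$ such terms. □

*Proof of the lower bound.* By (3), the squared error of $\sum_iw_ig(z^i)$ is at least
$$a^2\sum_\ell\iint N_{\ell-1}N'_{\ell-1}\kappa(\rho_{\ell-1})\,d\Delta_\ell\,d\Delta_\ell,\qquad\Delta_\ell=\sum_iw_iz^i_\ell\,\delta_{z^i}-p_\ell\,\mu_p.\tag{5}$$

Fix $\ell$ with $\ell-1\ge L/2$. Let $v(z)$ be the tensor square of the normalized hidden state, so that $\langle v,v'\rangle=\rho_{\ell-1}^2$. Let $\omega=N_{\ell-1}\in[1,e^{\beta_0/2}]$. By Lemma A.1(a), the $\ell$-th integral in (5) is at least $cp_\ell^2$ times the left side of Lemma A.2, with weights $w_iz^i_\ell N_{\ell-1}(z^i)/p_\ell$.

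Lemma A.1(b) and Assumption 3.1 give $c\beta\le s\le\beta$. The bounded-differences inequality gives
$$\|1-\rho_{\ell-1}^2-s\|_{k}\le C\beta\sqrt{k/L}\qquad(k\ge2).\tag{6}$$
So, for any integer $t_1\ge1$, the first hypothesis of the lemma holds with $(10\gamma)^2=C_2t_1/L$.

Let $\lambda_0=\log(L/\log M)$, $x=C_1\log M/\lambda_0$ and $t_1=\lceil x\rceil$. Choose $C_1$ large, and then the constant in $M\le e^{cL}$ small, so that $\lambda_0\ge C_1C_2$ and $t_1\le L/(eC_2)$. The function $y\log(L/(C_2y))$ increases up to $L/(eC_2)$, so
$$t_1\log\frac L{C_2t_1}\ge x\log\frac L{C_2x}\ge x\lambda_0=C_1\log M .$$
Thus $(10\gamma)^{t_1}\le M^{-C_1/2}$. Since $M\ge2$ and $C_1$ is large, the second hypothesis holds.

We have $t_1\le Ct(M,L)$ and $t_1\le CM$, so the $\ell$-th integral is at least $c\sqrt{\beta/t}/M$. Sum over at least $L/3$ blocks and use $R_0\le C\beta$. □

### A.3 Proof of Theorem 4.1: Upper Bound

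Write $Z_\ell=\mathbf 1\{U_\ell<p_\ell\}$ with $U_\ell$ uniform on $[0,1)$, and expand in the Walsh characters of the binary digits of $U$. A frequency $k=(k_1,\dots,k_L)$ is a tuple of finite sets of digit positions. Let $|k_\ell|$ be the largest position in $k_\ell$, with $|\varnothing|=0$, and let $|k|=\sum_\ell|k_\ell|$.

**Tail bounds.** The energy of $Z_\ell$ on $|k_\ell|>m$ is its expected variance given $m$ digits. This is at most $2^{-m}$, and it is zero if $2^mp_\ell\in\mathbb Z$. Next, for every integer $s\ge0$,
$$\sum_{|k|>s}\|\widehat G_\ell(k)\|^2\le Ca^2\sqrt{\beta/(s+1)}.\tag{7}$$

To prove (7), scan the digits of each $U_m$ independently. Stop before each digit with probability $1-e^{-1/(s+1)}$, and resample all remaining digits. Each bit $Z_m$ changes with probability at most $\sum_{i\ge0}2^{-i}/(s+1)$. Character $k$ is left untouched with probability $e^{-|k|/(s+1)}$. Lemma A.1(c) and Jensen's inequality give
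$$2\sum_k\big(1-e^{-|k|/(s+1)}\big)\|\widehat G_\ell(k)\|^2=\mathbb E\|G_\ell-G'_\ell\|^2\le Ca^2\sqrt{\beta/(s+1)},$$
which implies (7).

Now take a frequency $k$ with $|k|>2s$ that is nonzero outside coordinate $\ell$. Either $|k|-|k_\ell|>s$ or $|k_\ell|>s$. The coefficients of $Z_\ell G_\ell$ factor, so by (7) its energy on these frequencies is at most
$$Ca^2\sqrt{\beta/(s+1)}+2^{-s}Ca^2\sqrt\beta\le Ca^2\sqrt{\beta/(s+1)}.\tag{8}$$

**Construction.** Let $M=2^r$. Independently for each $\ell$, let $H_{\ell,1},\dots,H_{\ell,r}$ be a uniform ordered basis of $\mathbb F_2^r$. For $m>r$, let the $H_{\ell,m}$ be independent and uniform. Index the masks by $v\in\mathbb F_2^r$, and let the $m$-th digit of $U_\ell^v$ be $\langle H_{\ell,m},v\rangle+\xi_{\ell,m}$ with independent fair bits $\xi_{\ell,m}$.

Given $H$, every mask has law $\mu_p$. The estimator has variance
$$\sum_{k\ne0}\Pr(H_k=0)\,\|\widehat g(k)\|^2,\qquad H_k=\sum_\ell\sum_{m\in k_\ell}H_{\ell,m},$$
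where $\widehat g(k)$ is the Walsh coefficient. Each probability is at most $1/(M-1)$. It is zero if $k$ involves only one coordinate and $|k|\le r$.

Take $s=\lfloor(t-1)/8\rfloor$, and condition $H$ on the event that $H_k\ne0$ whenever $0<|k|\le2s$. For $x\le\frac14$,
$$\sum_kx^{|k|}=\Big(1+\frac x{1-2x}\Big)^L\le e^{2xL}.$$
If $s\ge1$, the choice $x=s/L$ shows that there are at most $(eL/s)^{2s}$ such frequencies. With $\lambda_0$ large as in Appendix A.2, $\log(eL/s)\le\lambda_0+\log(16e\lambda_0)\le2\lambda_0$. So their number is at most $e^{4s\lambda_0}\le\sqrt M$. The conditioning event has probability at least $\frac12$, and afterwards $\Pr(H_k=0)\le4/M$.

In block $\ell$, each frequency that still contributes is either counted in (8) or involves only coordinate $\ell$ and has $|k|>r$. Frequencies of the second kind carry energy at most $Ca^2/M$, and none if $Mp_\ell\in\mathbb Z$. Sum over $\ell$ and use $R_0\ge c\beta$. □

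### A.4 Proof of Theorem 4.2

A tilde marks finite-width norms and cosines.

**Lemma A.3.** *For fixed $z,z',\ell$ and $2\le k\le\sqrt n/2$,*
$$\|\tilde\rho_\ell-\rho_\ell\|_k\le C\beta k/\sqrt n,\qquad\Pr(\tilde N_\ell<\tfrac12)\le C/n,\qquad\mathbb E\tilde N_\ell^2\le e^\beta .$$

*Proof.* Let $Q,Q',Y$ be the squared norms of $h,h',h-h'$, divided by $n$. Stop when $Q$ or $Q'$ first leaves $[\frac14,2e^{\beta_0}]$. Each $X\in\{Q,Q',Y\}$ has increments $a^2\Psi+\xi$, where $\xi$ is a martingale difference and $\Psi$ is, respectively,
$$z_\ell Q,\qquad z'_\ell Q',\qquad z_\ell Q+z'_\ell Q'-2z_\ell z'_\ell\sqrt{QQ'}\,\kappa_1(\tilde\rho).$$
The first formula gives the last claim. Before stopping, these drifts are uniformly Lipschitz in $(Q,Q',Y)$. The infinite-width values obey the same recursion with $\xi=0$, and they satisfy $Y\le C\beta$.

Given the past and $W_\ell$, the increment of each of the three vectors has i.i.d. Gaussian entries. Their variance is $a^2$ times an average of $n$ i.i.d. subexponential variables. By Bernstein's inequality, before stopping, the conditional $L^k$ norm of $\xi$ is at most $C(a\sqrt X+a^2)\sqrt{k/n}$.

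Let $e^X$ be the difference between the finite-width and limiting values, both taken at the stopped time, and let $\epsilon=k/\sqrt n$. Martingale differences satisfy $\|\sum\xi\|_k^2\le k\sum\|\xi\|_k^2$ (Rio, 2009). With Gronwall's lemma this gives
$$\|e^Q\|_{2k}+\|e^{Q'}\|_{2k}\le C\sqrt\beta\,\epsilon .$$
For $y=\max_\ell\|e^Y\|_k$ it gives $y\le C\epsilon(\beta+\sqrt{\beta y})$, and hence $y\le C\beta\epsilon$.

Put $e=|e^Q|+|e^{Q'}|$. Stopping forces $e\ge\frac34$, which proves the second claim. Finally, $1-\rho=(Y-(N-N')^2)/(2NN')$, and $|N-N'|\le C\beta$ in the limit. Therefore
$$|\tilde\rho_\ell-\rho_\ell|\le C(|e^Y|+\beta e+e^2)$$
if the process has not stopped. The same bound holds trivially if it has. This proves the first claim. □

*Proof of Theorem 4.2.* Condition on the seed. Block $\ell$ of $g(z)$ is linear in $J_{\ell+1}^\top\cdots J_L^\top u$, where
$$J_m=I+az_mn^{-1}V_m\,\mathrm{diag}\big(\dot\sigma(n^{-1/2}W_mh_{m-1})\big)W_m$$
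and $\dot\sigma$ is the derivative of $\sigma$. Integrate out $V_L,V_{L-1},\dots,V_{\ell+1}$ in this order. The bits up to position $m$ do not depend on $V_m$, so each $J_m$ is replaced by $I$. By Jensen's inequality, this can only lower the expected squared error of block $\ell$.

Now average that squared error over $u,V_\ell,W_\ell$, which are independent of the bits up to position $\ell$. The result is exactly the $\ell$-th term of (5), with $\tilde N,\tilde\rho$ in place of $N,\rho$.

Fix $\ell$ with $\ell-1\ge L/2$, and let $t_1=\lceil7(1+\log M/\log D)\rceil\le CD^{1/3}$. Let $s\asymp\beta$ be the infinite-width value from Appendix A.2. Combine (6), Lemma A.3 and Markov's inequality. With probability at least $\frac12$ over the weights, the following hold over independent masks:
$$\|1-\tilde\rho_{\ell-1}^2-s\|_{4t_1}\le C\beta t_1/\sqrt D,\qquad\Pr(2\tilde N_{\ell-1}\ge1)\ge\tfrac12,\qquad\mathbb E\tilde N_{\ell-1}^2\le C .$$
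For large $D$, the mean of $1-\tilde\rho_{\ell-1}^2$ is then at least $s/2$. Lemma A.2 applies with $\omega=2\tilde N_{\ell-1}$ and $10\gamma\le D^{-1/7}$, because $D^{-t_1/7}\le1/(DM)$. Summing over $\ell$ gives
$$\mathbb E\|\widehat g-\mu\|^2\ge c\beta\sqrt{\beta/t_1}\,/M .$$

It remains to check that $\mathbb ER_0\le C\beta$. Averaging over $u$ shows that $\mathbb E\|g(z)\|^2$ is the sum of $\mathbb E\|\partial h_L\|^2/n$ over all parameters. At layer $\ell$, the parameters of block $\ell$ contribute $2a^2z_\ell\,\mathbb E\tilde N_{\ell-1}^2$. For a standard Gaussian vector $w$, the symmetry $w\mapsto-w$ gives $\mathbb E\,\dot\sigma(w^\top h)^2(w^\top y)^2=\|y\|^2$. So each later block $m$ multiplies this contribution by $1+a^2z_m$, and $\mathbb E\|g(z)\|^2\le2\beta e^\beta$. □

### A.5 Proof of Theorem 4.3: The Spectrum

Put $x=2z-1$ and
$$Y_\ell=L^{-1/2}(x_1,\dots,x_\ell,0,\dots,0),\qquad P_\ell=\langle Y_\ell,Y'_\ell\rangle,\qquad u_\ell=\ell/L-P_\ell=2d_\ell/L .$$
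Define $\alpha_k$ by $1-\sqrt{1-r}=\sum_{k\ge1}\alpha_kr^k$. Then
$$\alpha_{k+1}=\alpha_k\frac{k-1/2}{k+1},\qquad\sum_{k>m}\alpha_k=\nu_m.\tag{9}$$

We have $\kappa(\rho)=2-\sqrt{2(1-\rho)}/\pi+O(1-\rho)$. So (2) and Lemma A.1(b) give, uniformly in $z,z'$,
$$K=\frac1L\sum_\ell z_\ell z'_\ell\big(2\beta-6A\sqrt{u_{\ell-1}}\big)+O(\beta^2).$$
In the square-root term, substitute
$$z_\ell z'_\ell=\tfrac12+\tfrac14(x_\ell+x'_\ell)-\tfrac L4(u_\ell-u_{\ell-1}).$$
The sequence $\sqrt{u_\ell}$ is monotone and bounded. Summation by parts therefore bounds $L^{-1}|\sum_\ell x_\ell\sqrt{u_{\ell-1}}|$ by $CL^{-1}\max_m|\sum_{i\le m}x_i|$, whose mean is $O(L^{-1/2})$. The last piece is a Riemann sum for $\int_0^{u_L}\sqrt u\,du$. Hence, uniformly over all couplings of two uniform masks,
$$\mathbb EK=\frac\beta2+\mathbb E\Big[\frac\beta2P_L+Au_L^{3/2}-\frac{3A}L\sum_\ell\sqrt{u_\ell}\Big]+o(A).\tag{10}$$

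Take $r$-correlated masks, and set $E_0=\|\mu\|^2$. The law of large numbers gives
$$\sum_{k\ge0}E_kr^k=\frac\beta2(1+r)-A(1+r)\sqrt{1-r}+o(A),\qquad|r|\le1 .$$
By (8), $R_1\le CA$ and $R_{2s}\le CA/\sqrt s$. So every subsequential limit of $\sum_{k\ge2}(E_k/A)r^k$ is analytic on $(-1,1)$ and differs from $-(1+r)\sqrt{1-r}$ by an affine function. Thus $E_k/A\to\alpha_k+\alpha_{k-1}$ for $k\ge2$. The uniform tail bound allows us to sum:
$$R_{2j-1}/A\to\sum_{k\ge2j}(\alpha_k+\alpha_{k-1})=\nu_{2j-1}+\nu_{2j-2}.\tag{11}$$

### A.6 Proof of Theorem 4.3: Upper Bound

Constants may now depend on $j$. Given random labels $H_\ell\in\mathbb F_2^r$, use the masks $Z^v_\ell=\langle H_\ell,v\rangle+\xi_\ell$ for $v\in\mathbb F_2^r$, with independent fair bits $\xi_\ell$. Take $M/2^r$ independent copies of this design. The variance is
$$\frac1M\sum_{S\ne\varnothing}\Gamma_S\|b_S\|^2,\qquad\Gamma_S=2^r\Pr\Big(\sum_{\ell\in S}H_\ell=0\Big)=1+\sum_{\chi\ne1}\mathbb E\prod_{\ell\in S}\chi(H_\ell),$$
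where $\chi$ ranges over characters of $\mathbb F_2^r$. It suffices to arrange that $\Gamma_S=0$ for $|S|<2j$, and that $\Gamma_S=1+o(1)$ uniformly for $|S|\ge2j$. We concatenate two independent labelings, so their values of $\Gamma_S$ multiply.

For $q$ a power of two and $y\in\mathbb F_q^*$, put $B_i(y)=(y,y^3,\dots,y^{2i-1})$. We use the BCH bound and the Carlitz–Uchiyama bound (MacWilliams & Sloane, 1977):

- No nonempty sum of at most $2i$ distinct vectors $B_i(y)$ is zero.
- Every nontrivial character of $\mathbb F_q^i$ satisfies $|\sum_{y\ne0}\chi(B_i(y))|\le2i\sqrt q$.

**First labeling.** Omit it if $j=1$. Otherwise let $H_\ell=B_{j-1}(y_\ell)$, with the $y_\ell$ drawn without replacement from $\mathbb F_q^*$. Here $C_3L\le q<2C_3L$ for a large constant $C_3$. Then $\Gamma_S=0$ for $1\le|S|\le2j-2$.

For $|S|=k$ and $\chi\ne1$, the expectation $\mathbb E\prod_{\ell\in S}\chi(H_\ell)$ is the coefficient of $w^k$ in $\prod_y\big(1+w\chi(B_{j-1}(y))\big)$, divided by $\binom{q-1}k$. Pairing opposite signs bounds the modulus of the product by $\exp(q|w|^2/2+2j\sqrt q\,|w|)$. Cauchy's estimate at $|w|=\sqrt{k/q}$ then bounds the expectation by $(Ck/q)^{k/2}$, with $C$ independent of $C_3$. For large $C_3$ this bound decreases in $k\le L$. Hence
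$$|\Gamma_S-1|\le q^{j-1}(2jC/q)^j\to0\qquad(|S|\ge2j).$$

**Second labeling.** This is the construction of Alon (1994) and Alon & Kahale (1998). Let $i=2j-1$, and split a second set $\mathbb F_{\bar q}^*$ at random into two parts. By Hoeffding's inequality and a union bound over $\bar q^{\,i}$ characters, some split has parts of size at least $\bar q/3$ on which all nontrivial character sums of $B_i$ are $O(\sqrt{\bar q\log\bar q})$. Fix such a split.

Let $H_\ell=B_i(y_\ell)+B_i(\bar y_\ell)$, with $y_\ell$ uniform in the first part and $\bar y_\ell$ uniform in the second, all independent. If $|S|\le i$ is odd, some element of the first part occurs an odd number of times, so $\Gamma_S=0$ by the BCH bound. If $|S|\ge2j$, then
$$|\Gamma_S-1|\le\bar q^{\,2j-1}(C\log\bar q/\bar q)^{2j}\to0\qquad(\bar q\to\infty).$$

Since $M/L^{j-1}\to\infty$, we can let $\bar q\to\infty$ while keeping $2^r=q^{j-1}\bar q^{\,2j-1}\le M$. □

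### A.7 Proof of Theorem 4.3: Lower Bound

Take any sampler with $M=o(L^j)$. Fix $\delta\in(0,1)$ and an odd integer $k_1>2j$. Constants and $o(\cdot)$ terms may depend on $j,\delta,k_1$, but not on $\ell$ or on the sampler.

For a vector-valued function $f$ of the mask, let $\mathcal V(f)$ be the variance of its sample mean, and put
$$\|f\|_*^2=\mathbb E\Big\|\frac1M\sum_if(Z^i)\Big\|^2=\mathbb E\langle f(Z^I),f(Z^J)\rangle\ge\mathcal V(f).$$
Here $I,J$ are independent uniform indices. Expectations of functions of two masks refer to $(Z^I,Z^J)$, each of which is uniform.

Let $T=\mathbb EP_L^{2j}$. Since $Y_\ell^{\otimes2j}$ is a coordinate projection of $Y_L^{\otimes2j}$, we have $\mathbb EP_\ell^{2j}\le T$. The event $I=J$ gives $T\ge1/M$. Therefore
$$L^{-1}\big(T^{1/(2j)}+L^{-1/2}\big)^{2j-2}=o(T).\tag{12}$$
Every additive error below is $o(T)$, and Step 4 absorbs these errors.

**Step 1: an explicit minorant of the kernel.** Fix $1\le\ell<L$. Put $s_\ell=\delta+\ell/L$ and
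$$\varepsilon=\frac1L\max_m\Big|\sum_{i\le m}x_i\Big|+\frac1{\sqrt{\ell L}}\Big|\sum_{i\le\ell}x_i\Big| .$$
Then $\varepsilon\le2$ and $\|\varepsilon\|_{2j}=O(L^{-1/2})$. With $\bar N_m=(1+a^2)^{m/4}$, we have $N_m=\bar N_m+O(\beta\varepsilon)$.

A positive semidefinite kernel $B$ dominates $B(\cdot,o)B(o,\cdot)/B(o,o)$ for any point $o$ with $B(o,o)>0$. Apply this to $N_{m-1}N'_{m-1}\kappa_1(\rho_{m-1})$ at the zero mask. The resulting feature is $\Omega(N_{m-1})$, where $\Omega(N)=N\kappa_1(1/N)\ge1$ is Lipschitz. By (1),
$$q_\ell\succeq1+a^2\sum_{m\le\ell}\tilde z_m\tilde z'_m,\qquad\tilde z_m=z_m\frac{\Omega(N_{m-1})}{\Omega(\bar N_{m-1})}=z_m+O(\varepsilon).$$

Project the vector $(1,a\tilde z_1,\dots,a\tilde z_\ell)/N_\ell$ onto two orthogonal subspaces: the line through $(1,\frac a2,\dots,\frac a2)$, and $\{(0,y):\sum_m y_m=0\}$. Multiply the first component by $\sqrt{1-\delta\beta/4}$. This gives
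$$\rho_\ell\succeq\varphi\varphi'+\frac\beta{4\bar N_\ell^2}\langle\eta,\eta'\rangle,\qquad\eta=Y_\ell+O(\varepsilon),\qquad\varphi=\bar\varphi+O(\beta\varepsilon)\in[0,1),$$
where
$$\bar\varphi^2=\frac{(1-\delta\beta/4)(1+a^2\ell/4)}{\bar N_\ell^2}=1-\frac{\beta s_\ell}4+O(\beta^2).$$

Next, $N_\ell N'_\ell\kappa(\rho_\ell)\succeq q_\ell\kappa_0(\rho_\ell)\succeq\kappa_0(\rho_\ell)$. Insert the minorant of $\rho_\ell$ and expand in powers of $\langle\eta,\eta'\rangle$. Apply the rank-one inequality to each kernel $\kappa_0^{(k)}(\varphi\varphi')$ at the point $\bar\varphi$. We obtain
$$N_\ell N'_\ell\kappa(\rho_\ell)\succeq\sum_{k=2j-1}^{k_1}\frac{\kappa_0^{(k)}(\bar\varphi^2)}{k!}\Big(\frac\beta{4\bar N_\ell^2}\Big)^k\lambda_k\lambda'_k\langle\eta,\eta'\rangle^k,\qquad\lambda_k=\frac{\kappa_0^{(k)}(\varphi\bar\varphi)}{\kappa_0^{(k)}(\bar\varphi^2)}.$$

The derivative of $\kappa_0$ is $1/(\pi\sqrt{1-r^2})$. Hence, for $k\ge1$ and $r\uparrow1$,
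$$\kappa_0^{(k)}(r)/k!\sim\frac{\sqrt2}\pi\alpha_k(1-r)^{1/2-k}.$$
In particular $\kappa_0^{(k)}(\bar\varphi^2)\asymp\beta^{1/2-k}$, while $\kappa_0^{(k+1)}\le C\beta^{-1/2-k}$ on $[0,\bar\varphi]$. So $\lambda_k=1+O(\varepsilon)$. Using (3) and $z_{\ell+1}=(1+x_{\ell+1})/2$,
$$\mathrm{Var}(\widehat g)\ge(1-o(1))\frac{3A}{2L}\sum_{\ell<L}\sum_{k=2j-1}^{k_1}\alpha_ks_\ell^{1/2-k}\,\mathcal V\big((1+x_{\ell+1})\lambda_k\eta^{\otimes k}\big).\tag{13}$$

**Step 2: removing the perturbations.** Telescope $\lambda_k\eta^{\otimes k}-Y_\ell^{\otimes k}$ into $k+1$ terms. Each has one factor of size $O(\varepsilon)$ and at least $2j-2$ factors equal to $Y_\ell$ or $\eta$. Its kernel is therefore at most $C\varepsilon\varepsilon'(|P_\ell|+\varepsilon+\varepsilon')^{2j-2}$ in absolute value. By Hölder's inequality and (12), each term, multiplied by $1+x_{\ell+1}$, has $\|\cdot\|_*^2=o(T)$.

The squared norm of $\mathbb E(1+x_{\ell+1})Y_\ell^{\otimes k}$ is zero for odd $k$, and is $O(L^{-j})=o(T)$ for even $k\ge2j$. Use $\mathcal V(f+e)\ge(1-\vartheta)\mathcal V(f)-\mathcal V(e)/\vartheta$ with $\vartheta\to0$ slowly. Then (13) becomes
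$$\mathrm{Var}(\widehat g)\ge\frac{3A}2\Big[(1-o(1))\sum_{k=2j-1}^{k_1}\alpha_k\mathcal Q_k-o(T)\Big],\qquad\mathcal Q_k=\frac1L\sum_{\ell<L}s_\ell^{1/2-k}\|(1+x_{\ell+1})Y_\ell^{\otimes k}\|_*^2.\tag{14}$$

**Step 3: separating the gate.** Fix $k$ and write $\omega_\ell=s_\ell^{1/2-k}$. For a $k$-tuple $S$ of indices with largest entry $m<L$, let $x^S$ be the corresponding monomial. A bar denotes the sample mean. Put
$$\xi_m=\Big(\sum_{\ell=m}^{L-1}\omega_\ell\Big)^{-1/2}\sum_{\ell=m}^{L-1}\omega_\ell x_{\ell+1},$$
so that $\|\xi_m\|_{2j}\le C$ by Khintchine's inequality. Bounding the cross term gives
$$\sum_{\ell=m}^{L-1}\omega_\ell\big(\overline{x^S}+\overline{x^Sx_{\ell+1}}\big)^2\ge\sum_{\ell=m}^{L-1}\omega_\ell\Big[(1-\vartheta)\big(\overline{x^S}\big)^2+\big(\overline{x^Sx_{\ell+1}}\big)^2\Big]-\frac1\vartheta\big(\overline{x^S\xi_m}\big)^2 .$$
Sum over $S$, multiply by $L^{-k-1}$ and take expectations. The left side becomes $\mathcal Q_k$. The squares in the last term add up to
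$$\frac1L\sum_m\mathbb E\,\xi_m\xi'_m(P_m^k-P_{m-1}^k).$$
Since $|P_m^k-P_{m-1}^k|\le CL^{-1}(|P_m|+L^{-1})^{2j-2}$, Hölder's inequality and (12) show that this is $o(T)$. Letting $\vartheta\to0$ slowly,
$$\mathcal Q_k\ge(1-o(1))\,I_k+\sum_{\ell<L}\omega_\ell\,\mathbb E(P_{\ell+1}-P_\ell)P_\ell^k-o(T),\qquad I_k=\frac1L\sum_{\ell<L}s_\ell^{1/2-k}\,\mathbb EP_\ell^k .$$

Replace $(P_{\ell+1}-P_\ell)P_\ell^k$ by $(P_{\ell+1}^{k+1}-P_\ell^{k+1})/(k+1)$. The error per term is at most $CL^{-2}(|P_\ell|+L^{-1})^{2j-2}$, so the total expected error is $o(T)$. Summation by parts then gives
$$\mathcal Q_k\ge(1-o(1))I_k+\frac{k-1/2}{k+1}I_{k+1}+\frac{s_L^{1/2-k}}{k+1}\mathbb EP_L^{k+1}-o(T).\tag{15}$$

**Step 4: positivity.** Every moment $\mathbb EP_\ell^k=\|Y_\ell^{\otimes k}\|_*^2$ is nonnegative, and it is at most $T$ if $k\ge2j$. Insert (15) into (14), use (9), and discard the terms of degrees $2j-1$ and $k_1+1$. This yields
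$$\mathrm{Var}(\widehat g)\ge\tfrac32A\,\big(\mathbb E\Phi-o(T)\big),$$
where
$$\Phi=\frac2L\sum_{\ell<L}s_\ell^{1/2}\sum_{k=2j}^{k_1}\alpha_k\Big(\frac{P_\ell}{s_\ell}\Big)^k+s_L^{3/2}\sum_{k=2j}^{k_1}\frac{\alpha_{k-1}}k\Big(\frac{P_L}{s_L}\Big)^k .$$
Both coefficient sequences decrease strictly, and $|P_\ell|\le s_\ell$. Pairing each even degree with the next odd degree gives the pointwise bound $\Phi\ge cP_L^{2j}\ge0$. Hence $T\le C\,\mathbb E\Phi$, which absorbs the error $o(T)$.

Since $\Phi\ge0$, we may keep only the event $I=J$. It has probability $1/M$, and on it $P_\ell=\ell/L$. Pass to the limit, then let $\delta\to0$ and $k_1\to\infty$:
$$\liminf\frac{M\,V^*(M)}A\ge\frac32\sum_{k\ge2j}\Big(\frac43\alpha_k+\frac{\alpha_{k-1}}k\Big)=\sum_{k\ge2j}(\alpha_k+\alpha_{k-1}).$$
The equality uses $\alpha_{k-1}/k=\frac23(\alpha_{k-1}-\alpha_k)$, which follows from (9). By (11), the right side is the limit of $R_{2j-1}/A$. □

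### A.8 Proof of Corollary 4.4

Passing to subsequences, we may assume that $M\to\infty$ or that $M$ is fixed. In the first case the balanced design has variance $(1+O(1/M))R_1/M$, and Appendix A.7 with $j=1$ gives the claim.

Let $M$ be fixed. Every sampler has variance $\mathbb EK(Z^I,Z^J)-\|\mu\|^2$, to which (10) applies. The event $I=J$ contributes the same amount to the right side of (10) for all samplers. Since $\mathbb EP_\ell\ge0$,
$$\mathbb E[P_\ell\mid I\ne J]\ge-\frac{\ell}{L(M-1)}.$$
The bracket in (10) is a convex function of $(P_1,\dots,P_L)$. For small $\beta$ it is nondecreasing in each variable, because $A=o(\beta)$. By Jensen's inequality, its conditional mean is at least its value at $P_\ell=-\ell/(L(M-1))$.

In the balanced design, two distinct masks have independent coordinate pairs with correlation $-1/(M-1)$. By the law of large numbers, it attains this value up to $o(A)$. Finally, $V^*(M)\ge cA/M$ by Theorem 4.1, so this difference is $o(V^*(M))$. □
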